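# Exact Input Limits for Velocity Obstacle Barriers with a Separate Speed Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planar nonholonomic vehicle with positive forward speed that must keep its velocity outside the velocity obstacle (VO) of one maneuvering circular obstacle, whose top speed is at most its own. Haraldsen, Wiig, Ames and Pettersen split this task into a steering condition and a speed condition that is computed from the VO and ignores the vehicle's heading. We determine exactly the input limits for which some closed speed condition of this kind gives a controlled invariant set for every obstacle radius. The criterion involves an elliptic integral. Conditions that only bound the speed from below need a turning rate that diverges as the speed advantage vanishes. With an upper bound as well, a vehicle that can accelerate as hard as the obstacle needs no speed advantage. We also find the infimum turning rate over all controllers whose invariant sets reach both edges of every VO, provided the vehicle's ratio of acceleration to top speed is at least the obstacle's. In that case, separating speed from steering costs at most a factor of about 1.26 in turning rate, and this factor is attained. Finally, we show that the invariance theorem of Haraldsen et al. fails as stated, and we repair it.

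## I. Introduction

A ship or a fixed-wing aircraft cannot stop to let an obstacle pass, and it turns and accelerates at limited rates. A safety guarantee for such a vehicle must therefore say how agile it has to be. Sufficient limits certify a given design. Necessary limits are needed to decide whether a better controller would let a less agile vehicle do the same job.

Control barrier functions (CBFs) [2] reduce safety to the invariance of a set. For moving obstacles, a natural set is the complement of the collision cone [3] or velocity obstacle (VO) [4], as used in [5], [6]. Relaxed cones are certified under input bounds in [7], [8], for obstacles of constant velocity. Sufficient conditions for a parabolic barrier against maneuvering obstacles are given in [9].

Let $r,a,V$ bound the turning rate, acceleration and speed of the vehicle. Let $r_o,a_o,W$ be the corresponding bounds for the obstacle, and put $\mu=W/V$. For a vehicle of constant speed, the VO analysis of [10], continued in [11], uses a turning rate of the form $\mu r_o+a_o/\sqrt{V^2-W^2}$. Haraldsen, Wiig, Ames and Pettersen [1] let the speed vary. One barrier raises the speed until the edges of the VO can be reached with a margin $\kappa>0$, and a second one steers. Their Theorem 2 asserts invariance when

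$$V\ge W+\kappa,\qquad a\ge a_o,\qquad r\ge r_o+\frac{a_o+a}{\kappa}. \tag{1}$$

Both turning rates diverge as $V\downarrow W$, and we know of no matching necessary conditions.

We determine how far (1) can be improved, for one obstacle with $W\le V$. As in [1], the speed condition may depend on the VO but not on the vehicle's heading, and the guarantee must hold for every obstacle radius.

- Theorem 1 gives a necessary and sufficient condition on all six parameters for such a speed condition to exist.
- If the condition only bounds the speed from below, the least turning rate is $\sqrt{\mu^2r_o^2+a_o^2/(V^2-W^2)}$ (Corollary 1). The divergence is thus inherent in such designs.
- If it may also slow the vehicle down, and $a\ge a_o$, then $\sqrt{\mu^2r_o^2+(a_o\arcsin\mu/W)^2}$ suffices, even when $V=W$ (Corollary 2).
- Any controller whose invariant set reaches both edges of every VO needs the turning rate $\max\{\mu r_o,\ a_o\arcsin\mu/W\}$. For $a\ge a_o/\mu$, this is the exact infimum, and the worst-case cost of a separate speed condition is a factor of about $1.26$ (Theorem 2 and Corollary 3).

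Slowing down helps because a vehicle below its top speed can answer an acceleration of the obstacle by accelerating, whereas at top speed it can only turn.

Two ingredients come from earlier work. Keeping the relative velocity on one side of a tangent line underlies the cone arguments of [10], [12]. The inequality $r\ge\mu r_o$ compares lateral accelerations, as in Cockayne's pursuit theorem [13].

Section II fixes the notion of invariance. Section III states the problem and gives a counterexample to [1, Theorem 2]. Section IV derives the exact limits, and Section V compares them with coupled control. Section VI evaluates the limits in an example, and Section VII concludes.

## II. Mathematical Framework

The inputs of the vehicle and the obstacle are measurable. They are called admissible when they respect the bounds in Section III. Inequalities between time derivatives are understood to hold almost everywhere.

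**Definition 1 (Controlled invariance).** A set $\mathcal S$ of joint states is *controlled invariant* if, from each state in $\mathcal S$, the vehicle has a nonanticipating admissible response to the admissible obstacle inputs that keeps the state in $\mathcal S$ for all $t\ge0$.

As in [1], the response may use the current obstacle input. Any set that a CBF-based controller renders forward invariant is controlled invariant. Our lower bounds therefore do not depend on a choice of barrier function or optimization problem. They use only that each obstacle motion has some safe response, so they hold even if that motion is known in advance.

**Lemma 1.** If $y$ is Lipschitz, $|y|\le1$ and $|\dot y|\le r\sqrt{1-y^2}$, then $\arccos y$ is $r$-Lipschitz.

*Proof.* For $0<\lambda<1$, the derivative of $\arccos(\lambda y)$ has magnitude at most $\lambda r\sqrt{1-y^2}/\sqrt{1-\lambda^2y^2}\le r$. Let $\lambda\uparrow1$. ∎

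We write $\mathbf e(\psi)=(\cos\psi,\sin\psi)$, and $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\xi)^{-1/2}d\xi$ for the complete elliptic integral.

## III. Problem and Motivation

The vehicle and the obstacle obey

$$
\begin{aligned}
\dot{\mathbf p}&=v\,\mathbf e(\psi), & |\dot\psi|&\le r, & |\dot v|&\le a, & v&\in(0,V],\\
\dot{\mathbf p}_o&=w\,\mathbf e(\theta), & |\dot\theta|&\le r_o, & |\dot w|&\le a_o, & w&\in[0,W].
\end{aligned}
$$

The obstacle's heading $\theta$ is part of the state, also when $w=0$.

**Assumption 1.** Throughout, $r,a_o>0$, $\ a,r_o\ge0$ and $0<W\le V$.

We abbreviate

$$\mu=\frac WV,\qquad A=\arcsin\mu,\qquad r_*=\max\Big\{\mu r_o,\ \frac{a_oA}{W}\Big\}.$$

### A. The Velocity Obstacle

Let $R>0$ be the distance to be kept, which we call the obstacle radius. Define

$$\mathbf q=\frac{\mathbf p-\mathbf p_o}{R},\qquad \mathbf u=v\,\mathbf e(\psi)-w\,\mathbf e(\theta),$$

so that $\dot{\mathbf q}=\mathbf u/R$. The states $(\mathbf q,\theta,w,v,\psi)$ with velocity outside the VO form the set

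$$\mathcal S_{\rm vo}=\{\,\|\mathbf q+\tau\mathbf u\|\ge1\ \text{ for all }\tau\ge0\,\}.$$

The steering barrier of [1] is designed to enforce this condition. We take its angular margin to be zero and impose the condition at all distances.

The apex of the VO is $w\,\mathbf e(\theta)$. Its edges are parallel to the tangents from $\mathbf q$ to the unit circle, whose points of contact we denote by $\mathbf n^\pm$. The two edge directions determine $\mathbf q$, and conversely.

**Lemma 2.** (a) A state lies in $\mathcal S_{\rm vo}$ if and only if some unit vector $\mathbf n$ satisfies

$$\mathbf n^\top\mathbf q\ge1,\qquad \mathbf n^\top\mathbf u\ge0. \tag{2}$$

(b) Suppose $\mathbf q(0)+\tau\mathbf u(0)=\mathbf n$, where $\tau>0$, $\|\mathbf n\|=1$ and $\mathbf n^\top\mathbf u(0)=0$. Every motion that stays in $\mathcal S_{\rm vo}$ satisfies $\mathbf n^\top\mathbf u(t)\ge-O(t^2)$ as $t\downarrow0$.

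*Proof.* (a) Condition (2) says that the ray $\mathbf q+\tau\mathbf u$ lies in the half-plane $\mathbf n^\top\mathbf z\ge1$, so it is sufficient. For the converse, let $\mathbf n$ point to the point of the ray nearest the origin.

(b) Since $\mathbf u$ is Lipschitz,

$$\mathbf q(t)+(\tau-t/R)\,\mathbf u(t)=\mathbf n+\tau\big(\mathbf u(t)-\mathbf u(0)\big)+O(t^2).$$

The squared norm of this vector is $1+2\tau\,\mathbf n^\top\mathbf u(t)+O(t^2)$, and it must be at least $1$. ∎

### B. Control Objectives

**Definition 2 (Speed rule).** A *speed rule* is a set $\mathcal V$ of tuples $(\mathbf q,\theta,w,v)$ that is relatively closed in $\{\|\mathbf q\|\ge1\}\times S^1\times[0,W]\times(0,V]$ and admits at least one $v$ for every $(\mathbf q,\theta,w)$. It is *valid* if

$$\mathcal S_{\mathcal V}=\{(\mathbf q,\theta,w,v,\psi)\in\mathcal S_{\rm vo}:(\mathbf q,\theta,w,v)\in\mathcal V\}$$

is controlled invariant for every $R>0$. It is a *floor* if, whenever it admits $v$, it admits all of $[v,V]$.

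Under a valid rule, the VO is the only restriction on the heading. We require every $R$ because (1) does not involve $R$. Remark 3 covers rules tailored to one radius. In our notation, the speed barrier of [1] defines the floor

$$v\ \ge\ \kappa+w\max_\pm\big|\mathbf e(\theta)^\top\mathbf n^\pm\big|. \tag{3}$$

**Proposition 1.** Let $\kappa>0$ and $V\ge W+\kappa$. For any $R$ and any finite $r,a$, some state satisfies both barrier conditions of [1], and yet from it an obstacle of constant velocity forces a violation of (3).

*Proof.* Take $\mathbf q=(-1,0)$, $\theta=\pi/4$, $w=W$, $\psi=\pi$ and $v=W/\sqrt2+\kappa$. Then (3) holds. The headings in the VO form an arc about $0$ of half-width $\arccos(W/(\sqrt2v))<\pi/2$. Hence the steering condition holds with any angular margin below $\pi/2$, which is the range allowed in [1].

Initially $\|\mathbf q\|$ increases at a positive rate. The angle $\arccos(1/\|\mathbf q\|)$ between $\mathbf q$ and $\mathbf n^\pm$ is therefore of exact order $\sqrt t$, while the direction of $\mathbf q$ changes by $O(t)$. The angle between $\mathbf e(\theta)$ and one of the vectors $-\mathbf n^\pm$ thus drops from $\pi/4$ by an amount of order $\sqrt t$. So the right side of (3) grows by at least $c\sqrt t$ for small $t$, where $c>0$ does not depend on the inputs. The left side grows by at most $at$. ∎

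By continuity, the violation persists for nearby initial states with $\|\mathbf q\|>1$. The example involves no collision, but it shows that [1, Theorem 2] is false as stated. The proof there differentiates the boundary case of (3) as though it held along the motion. The square-root singularity at contact is noted for other barriers in [8].

## IV. Exact Limits for Speed Rules

The relevant variable is the speed ratio $\rho=w/v$. For $0\le\rho\le1$ with $\rho r_o\le r$, define

$$Q(\rho)=\sqrt{(1-\rho^2)(r^2-\rho^2r_o^2)}.$$

This strictly decreasing function will turn out to be the fastest change of $\rho$ that steering can absorb at every bearing. We prove that a valid rule exists exactly when

$$r\ge\mu r_o\quad\text{and}\quad \frac{\rho\,(a_o-\rho a)}{Q(\rho)}+a_o\int_\rho^\mu\frac{dx}{Q(x)}\le W\quad\text{for all }\rho\in[0,\mu). \tag{4}$$

With $\Omega(\rho)=W-a_o\int_\rho^\mu dx/Q(x)$, the second inequality reads $\rho(a_o-\rho a)\le\Omega(\rho)Q(\rho)$.

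### A. Speed Adjustments

**Lemma 3.** Under (4), there is a nondecreasing, $(a/a_o)$-Lipschitz function $g:[0,W]\to(0,V]$ such that $\hat\rho(w)=w/g(w)$ satisfies $\hat\rho\le\mu$ and, except at finitely many points,

$$0\le a_o\hat\rho'\le Q(\hat\rho). \tag{5}$$

*Proof.* Taking $\rho=0$ in (4) gives $\Omega(0)\ge0$. The function $\Omega$ is continuous, strictly increasing and strictly convex, with $\Omega(\mu)=W$. Hence $D(\rho)=\rho\Omega'(\rho)-\Omega(\rho)$ is increasing, and $D(0)\le0$. Put

$$\rho_c=\sup\{\rho\in[0,\mu):D(\rho)\le0\},\qquad w_c=\Omega(\rho_c).$$

If $\rho_c>0$, let $v_c=w_c/\rho_c>0$. If $\rho_c=0$, then $\Omega(0)=0$, and we let $v_c=\Omega'(0)=a_o/r$. Define the continuous function

$$g(w)=\begin{cases}v_c,&0\le w\le w_c,\\[2pt] w/\Omega^{-1}(w),&w_c<w\le W.\end{cases} \tag{6}$$

It satisfies $g(W)=V$, so $\hat\rho(W)=\mu$.

On $(w_c,W)$ we have $\hat\rho=\Omega^{-1}$. Thus $a_o\hat\rho'=Q(\hat\rho)$, and

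$$g'=\frac{\hat\rho\,a_o-\Omega(\hat\rho)Q(\hat\rho)}{\hat\rho^2a_o}.$$

This is nonnegative because $D(\hat\rho)\ge0$, and it is at most $a/a_o$ by (4).

On $(0,w_c)$ we have $a_o\hat\rho'=a_o/v_c$. Letting $\rho\uparrow\rho_c$ in $D(\rho)\le0$ gives $a_o/v_c\le Q(\rho_c)\le Q(\hat\rho)$. Both $g$ and $\hat\rho$ are therefore nondecreasing, which gives $g\le V$ and $\hat\rho\le\mu$. ∎

### B. Obstacle Avoidance

**Lemma 4.** Let $\mathbf n$ satisfy (2) at $t=0$. Suppose the speed is controlled so that $\rho\le1$ and $y=\rho\,\mathbf n^\top\mathbf e(\theta)$ obeys

$$|\dot y|\le r\sqrt{1-y^2}. \tag{7}$$

Then (2) holds for all time if the vehicle turns towards $\mathbf n$ at rate $r$ and then holds that heading. Moreover, (7) holds for every $\mathbf n$ if $\rho r_o\le r$ and $|\dot\rho|\le Q(\rho)$.

*Proof.* Let $\gamma\in[0,\pi]$ be the angle between the heading and $\mathbf n$. The inequality $\mathbf n^\top\mathbf u\ge0$ is equivalent to $\gamma\le\arccos y$. By Lemma 1,

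$$\gamma(t)=\max\{\gamma(0)-rt,\,0\}\le\arccos y(t).$$

Hence $\mathbf n^\top\mathbf u\ge0$ at all times, and $\mathbf n^\top\mathbf q$ never decreases.

For the last claim, write $y=\rho\sin\phi$ with $|\dot\phi|\le r_o$. By the Cauchy–Schwarz inequality,

$$|\dot y|\le\sqrt{r^2-\rho^2r_o^2}\,\sqrt{1-\rho^2}\,|\sin\phi|+\rho r_o|\cos\phi|\le r\sqrt{1-\rho^2\sin^2\phi}.\qquad∎$$

### C. Lower Bounds

Two obstacle maneuvers give a first bound, which is used again in Section V.

**Lemma 5.** Let $\mathcal S\subseteq\mathcal S_{\rm vo}$ be controlled invariant for some $R$. Suppose that, for every $L>0$ and each $(\theta,w)\in\{(\pi,W),(\pi/2,0)\}$, it contains a state with $\mathbf q=(-L,1)$ and $\psi=0$. Then $r\ge r_*$. In particular, this holds whenever a valid rule exists.

*Proof.* From $(\theta,w)=(\pi,W)$, let the obstacle turn as $\theta=\pi-r_ot$. Lemma 2(b) with $\mathbf n=(0,1)$ gives $Vrt-W\sin(r_ot)\ge-O(t^2)$. Thus $r\ge\mu r_o$.

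Now put $T=W/a_o$ and suppose $rT<A$. From $(\theta,w)=(\pi/2,0)$, let the obstacle accelerate straight ahead with $w=a_ot$. On $[0,T]$ we have $|\psi|\le rT<\pi/2$, so $u_x>0$. Also,

$$u_y(T)\le V\sin(rT)-W<0.$$

The displacement of $\mathbf q$ on $[0,T]$ is bounded independently of $L$. For large $L$, it follows that $q_x<0$ throughout, and that $u_xq_y-u_yq_x$ is positive at $t=0$ and negative at $t=T$. When this quantity vanishes, $\mathbf u$ points from $\mathbf q$ at the origin, so the state has left $\mathcal S_{\rm vo}$. Hence $r\ge A/T$.

The states in the hypothesis lie in $\mathcal S_{\rm vo}$ at every speed, so every set $\mathcal S_{\mathcal V}$ contains such states. ∎

The next lemma shows that, at speeds above the obstacle's, a valid rule cannot make use of the edges of the VO.

**Lemma 6.** Let $\mathcal V$ be valid, and let $(\mathbf q,\theta,w,v)\in\mathcal V$ with $v>w$. Then $(\mathbf q',\theta,w,v)\in\mathcal V$ whenever $\|\mathbf q'\|\ge1$.

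*Proof.* First let $\mathbf q\ne\mathbf q'$ lie on one tangent line of the unit circle. Since $v>w$, the relative velocity takes every direction as $\psi$ varies. Choose $\psi$ and $\tau>0$ with $\mathbf q'=\mathbf q+\tau\mathbf u$. The resulting state lies in $\mathcal S_{\mathcal V}$.

Let the obstacle keep its velocity. For each $R$, some vehicle motion stays in $\mathcal S_{\mathcal V}$. At time $\tau R$, its speed is $v+O(R)$ and its scaled position is $\mathbf q'+O(R)$. Letting $R\downarrow0$ proves the claim in this case, since $\mathcal V$ is closed.

In general, take a tangent line through $\mathbf q$, one through $\mathbf q'$, and a third that meets both. Apply the first case along each. ∎

Let $\mathcal P$ be the set of pairs $(w,v)$ with $v>w$ that occur in a given valid rule. By Lemma 6, it is obtained by fixing any one $\mathbf q$ and projecting out $\theta$. Since $S^1$ is compact, $\mathcal P$ is relatively closed in $\{v>w\}$.

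**Lemma 7.** Every $\rho\in[0,\mu)$ is the ratio $w/v$ of a pair in $\mathcal P$. Every pair in $\mathcal P$ with ratio $\rho<\mu$ satisfies

$$\frac{\rho\,(a_o-\rho a)}{Q(\rho)}\ \le\ w\ \le\ \Omega(\rho). \tag{8}$$

*Proof.* By Lemma 5, $r\ge\mu r_o$, so $Q$ is positive and smooth on $[0,\mu)$.

*Step 1: a short maneuver.* Take $(w,v)\in\mathcal P$ with ratio $\rho<\mu$, together with a heading $\theta$ with which it occurs. Note that $w<W$. Define $\phi\in(0,\pi/2]$ by

$$\cot\phi=\frac{\rho r_o\sqrt{1-\rho^2}}{\sqrt{r^2-\rho^2r_o^2}},$$

and rotate the coordinates so that $\theta=\phi$. By Lemma 6, we may take $\mathbf q=(-1,1)$. Choose $\psi=\arcsin(\rho\sin\phi)$. Then $\mathbf u$ is a positive multiple of $(1,0)$, so the state lies in $\mathcal S_{\mathcal V}$.

For small $t$, let $w(t)=w+a_ot$ and $\theta(t)=\phi+r_ot$. Consider a vehicle motion that stays in $\mathcal S_{\mathcal V}$. Lemma 2(b) with $\mathbf n=(0,1)$ gives

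$$\rho(t)\sin(\phi+r_ot)\le\sin\psi(t)+O(t^2)\le\rho\sin\phi+rt\sqrt{1-\rho^2\sin^2\phi}+O(t^2).$$

Expand the left side, using $\rho(t)=\rho+O(t)$, and divide by $\sin\phi$:

$$\rho(t)-\rho\le t\Big(r\sqrt{1-\rho^2+\cot^2\phi}-\rho r_o\cot\phi\Big)+O(t^2).$$

By the choice of $\phi$, the bracket equals $Q(\rho)$. Thus, for all small $t>0$,

$$(w+a_ot,\,v(t))\in\mathcal P,\qquad |v(t)-v|\le at,\qquad \rho(t)\le\rho+Q(\rho)t+O(t^2). \tag{9}$$

On the other hand, $\rho(t)\ge(w+a_ot)/(v+at)$. Comparing first-order terms gives $a_o-\rho a\le vQ(\rho)$. Multiplying by $\rho/Q(\rho)$ proves the left inequality in (8).

*Step 2: chaining the maneuvers.* Put $F(\rho)=\int_0^\rho dx/Q(x)$. Fix $(w_0,v_0)\in\mathcal P$ with ratio $\rho_0<\mu$, and fix $\sigma\in(\rho_0,\mu)$ and $\varepsilon>0$. Let $\mathcal C$ consist of the pairs $(w,v)\in\mathcal P$ with $w\ge w_0$ and

$$\frac wv\le\sigma,\qquad |v-v_0|\le\frac a{a_o}(w-w_0),\qquad a_o\Big(F\big(\tfrac wv\big)-F(\rho_0)\Big)\le(1+\varepsilon)(w-w_0).$$

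This set contains $(w_0,v_0)$. On it, $v\ge\max\{w/\sigma,\ v_0-a(w-w_0)/a_o\}$, which is bounded away from zero. Hence $\mathcal C$ is compact.

Take a pair in $\mathcal C$ with the largest $w$. If its ratio were below $\sigma$, then (9) would give a pair in $\mathcal C$ with larger $w$, because $F(\rho(t))\le F(\rho)+t+O(t^2)$. So the ratio $\sigma$ is attained, and

$$a_o\big(F(\sigma)-F(\rho_0)\big)\le(1+\varepsilon)(W-w_0).$$

Letting $\varepsilon\downarrow0$ and $\sigma\uparrow\mu$ gives $w_0\le\Omega(\rho_0)$, the right inequality in (8).

Finally, the rule admits some positive speed when $w=0$, so the ratio $0$ occurs. Step 2 with $\rho_0=0$ shows that every ratio in $(0,\mu)$ occurs too. ∎

### D. Safety Guarantees

**Theorem 1.** Under Assumption 1, a valid speed rule exists if and only if (4) holds. In that case, the rule $v=g(w)$ given by (6) is valid. For $w\ge w_c$, no valid rule admits a speed above $g(w)$.

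*Proof.* Necessity follows from Lemmas 5 and 7.

Assume (4), and start in $\mathcal S_{\rm vo}$ with $v=g(w)$. By Lemma 3, the response $v(t)=g(w(t))$ is admissible and gives $\rho\le\mu$ and $|\dot\rho|\le Q(\rho)$. Choose $\mathbf n$ by Lemma 2(a) and steer as in Lemma 4. The state remains in $\mathcal S_{\rm vo}$, whatever $R$ is.

Finally, suppose a valid rule admits $v>g(w)$ with $w\ge w_c$. Then $\rho<\hat\rho(w)\le\mu$, and (8) gives the contradiction $w\le\Omega(\rho)<\Omega(\hat\rho(w))=w$. ∎

The last assertion also settles the problem for a vehicle with a stall speed $v_{\min}$. A valid rule that admits only speeds $v\ge v_{\min}$ exists if and only if (4) holds and $v_{\min}\le v_c$.

**Corollary 1.** A valid floor exists if and only if $V>W$ and

$$r^2\ge\mu^2r_o^2+\frac{a_o^2}{V^2-W^2}. \tag{10}$$

*Proof.* A floor always admits $v=V$, so (8) gives $\rho V\le\Omega(\rho)$ for all $\rho<\mu$. Since $Q$ decreases,

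$$\frac{a_o(\mu-\rho)}{Q(\rho)}\le a_o\int_\rho^\mu\frac{dx}{Q(x)}\le V(\mu-\rho).$$

Dividing by $\mu-\rho$ and letting $\rho\uparrow\mu$ gives $a_o\le VQ(\mu)$, which is the stated condition. Conversely, under this condition $g\equiv V$ satisfies (5). The floor $v=V$ is then valid by Lemma 4. ∎

**Corollary 2.** (a) If $a\ge a_o$, a valid rule exists whenever $r^2\ge\mu^2r_o^2+(a_oA/W)^2$.

(b) If $a\ge a_o/\mu$, a valid rule exists if and only if

$$r\ge\mu r_o\quad\text{and}\quad\int_0^{A}\frac{d\chi}{\sqrt{r^2-r_o^2\sin^2\chi}}\le\frac W{a_o}. \tag{11}$$

*Proof.* (a) Here $Q(x)\ge(a_oA/W)\sqrt{1-x^2}$ on $[0,\mu]$. The sum in (4) is therefore at most

$$\frac WA\Big(\frac{\rho(1-\rho)}{\sqrt{1-\rho^2}}+A-\arcsin\rho\Big)\le W.$$

(b) Condition (11) is the case $\rho=0$ of (4), with $x=\sin\chi$. If it holds, then $Q(\rho)\ge r(1-\rho^2/\mu^2)\ge r(1-\rho/\mu)$. Also $a_o-\rho a\le a_o(1-\rho/\mu)$ and $Q\le r$. Hence

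$$\frac{\rho(a_o-\rho a)}{Q(\rho)}\le\frac{a_o\rho}{r}\le a_o\int_0^\rho\frac{dx}{Q(x)},$$

so the case $\rho=0$ implies all the others. ∎

For equal top speeds and $a\ge a_o$, the criterion is $r>r_o$ and $K(r_o/r)\le rW/a_o$. When the integral in (11) equals $W/a_o$, the rule (6) becomes

$$v=\frac{w}{\operatorname{sn}(rw/a_o,\ r_o/r)},$$

where $\operatorname{sn}(\cdot,k)$ is the Jacobi elliptic sine with modulus $k$.

**Remark 1.** Slack in the limits widens the rule to a band. Let $1<\lambda\le V/W$, and suppose (4) holds with $V/\lambda$ and $a/\lambda$ in place of $V$ and $a$, giving a function $g$. Then $g(w)\le v\le\lambda g(w)$ is valid, since holding $v/g(w)$ constant is admissible and preserves $|\dot\rho|\le Q(\rho)$. The corresponding barrier function is $\min\{v-g(w),\ \lambda g(w)-v\}$.

**Remark 2.** Under (1), controlled invariance is restored by replacing (3) with $v\ge w+\kappa$. Indeed, the response $v(t)=\max\{v(0),\,w(t)+\kappa\}$ is admissible and gives

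$$v|\dot\rho|\le a_o+a\le\kappa(r-r_o)\le vQ(\rho),$$

so Lemma 4 applies.

## V. The Cost of Separating Speed from Steering

We now allow safe sets that couple speed and heading arbitrarily. Some requirement is needed to exclude sets in which the vehicle only flees. We ask that it be allowed to pass along either edge of the VO, at a speed of the designer's choice.

**Definition 3 (Tight set).** A set $\mathcal S\subseteq\mathcal S_{\rm vo}$ is *tight* if, for every $(\mathbf q,\theta,w)$ with $\|\mathbf q\|>1$ and each $\mathbf n\in\{\mathbf n^+,\mathbf n^-\}$, it contains a state with $\mathbf n^\top\mathbf u=0$ and $(\mathbf n-\mathbf q)^\top\mathbf e(\psi)\ge0$.

These headings are the edge headings $\psi^\pm_{\rm vo}$ of [1].

**Theorem 2.** Let Assumption 1 hold and fix $R>0$. If a tight controlled invariant set exists, then $r\ge r_*$. Conversely, if $r>r_*$ and $a\ge a_o/\mu$, there is such a set on which $v\ge a_o(1/r_*-1/r)$.

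*Proof.* A tight set contains the states required in Lemma 5, which proves the first claim.

*Construction.* Put $\varepsilon=1-r_*/r$ and $\chi=\min\{r_*w/a_o,\ A\}$. For a fixed unit vector $\mathbf n$, write $\mathbf n^\top\mathbf e(\theta)=\sin\phi$ with $|\dot\phi|\le r_o$. Define

$$v_2=\frac{w}{\sin\chi},\qquad v_1=\max\Big\{\frac w\mu,\ v_2|\sin\phi|\Big\},\qquad v=(1-\varepsilon)v_1+\varepsilon v_2, \tag{12}$$

with $v_2=a_o/r_*$ at $w=0$. The function $v_2$ increases with $w$. It equals $V$ at $w=W$, because $r_*W/a_o\ge A$. Hence $w\le v_1\le v\le v_2\le V$, and $v\ge\varepsilon a_o/r_*=a_o(1/r_*-1/r)$.

Let $\mathcal S$ consist of the states that satisfy (2) and (12) for some $\mathbf n$. It is tight, since $v\ge w$ makes the required headings exist for $\mathbf n=\mathbf n^\pm$. To stay in $\mathcal S$, the vehicle keeps $\mathbf n$ fixed, follows (12), and steers as in Lemma 4. It remains to verify $|\dot v|\le a$ and (7).

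*Acceleration.* Let $f(\chi)=\chi/\sin\chi$, so that $f\ge1$ and $f'\ge0$. For $0<\chi\le\beta\le\pi/2$,

$$f'(\chi)\sin\beta+f(\chi)\cos\beta=\frac{\sin\beta-f(\chi)\sin(\beta-\chi)}{\sin\chi}\le1, \tag{13}$$

because $\sin\beta\le\sin\chi+\sin(\beta-\chi)$. The bound extends to $\chi=0$ by continuity, and $\beta=\pi/2$ gives $f'\le1$. Now $v_2=(a_o/r_*)f(\chi)$ when $\chi<A$, and $v_2=w/\mu$ otherwise. Therefore $|\dot v_2|\le a_o/\mu$.

At almost every time, one of two cases holds:

1. $v_1=w/\mu$ and $\dot v_1=\dot w/\mu$.
2. $v_1=v_2|\sin\phi|>w/\mu$ in a neighborhood of that time.

In the second case $\mu|\sin\phi|>\sin\chi$. Thus $\chi<A$ and $\beta=\arcsin|\sin\phi|>\chi$. Using $r_o\le r_*/\mu$ and (13),

$$|\dot v_1|\le a_of'(\chi)\sin\beta+\frac{a_or_o}{r_*}f(\chi)\cos\beta\le\frac{a_o}\mu.$$

In both cases, $|\dot v|\le a_o/\mu\le a$.

*Turning rate.* Put $s=w\sin\phi$, $\ c_j=\sqrt{v_j^2-s^2}$ and $N_j=|\dot sv_j-s\dot v_j|$. Since $v_1\ge w/\mu$, we have $w|\cos\phi|\le\mu c_1$, and so

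$$r_ow|\cos\phi|\le r_*c_1. \tag{14}$$

In the first case above, $N_1\le v_1r_ow|\cos\phi|\le r_*v_1c_1$. In the second, $s=\pm v_1\sin\chi$ and $|\dot\chi|\le r_*$, so again $N_1=v_1^2|\dot\chi|\cos\chi\le r_*v_1c_1$.

Next, $s=v_2\sin\chi\sin\phi$ gives

$$N_2\le r_*\,(v_2|\sin\phi|)(v_2\cos\chi)+v_2r_ow|\cos\phi|\le r_*(v_1c_2+v_2c_1),$$

where we used $v_2|\sin\phi|\le v_1$, $\ v_2\cos\chi\le c_2$ and (14).

Finally, $c=\sqrt{v^2-s^2}$ is concave in $v\ge|s|$, so $c\ge(1-\varepsilon)c_1+\varepsilon c_2$. Consequently,

$$|\dot sv-s\dot v|\le r_*\big[(1-\varepsilon)v_1c_1+\varepsilon(v_1c_2+v_2c_1)\big]\le\frac{r_*}{1-\varepsilon}\,vc=rvc.$$

Dividing by $v^2$ gives (7) for $y=s/v$. ∎

**Corollary 3.** Let $a\ge a_o/\mu$, and let $r_{\rm sep}$ be the infimum of the turning rates for which a valid speed rule exists. Let $k_*\in(0,1)$ be the unique solution of $kK(k)=\pi/2$. Then

$$1\le\frac{r_{\rm sep}}{r_*}\le\frac1{k_*}\approx1.2615.$$

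The left bound is attained when $r_o=0$. The right bound is attained when $V=W$ and $r_o=\pi a_o/(2W)$.

*Proof.* The left inequality follows from Lemma 5, and (11) gives equality for $r_o=0$.

For the right inequality, take $r=r_*/k_*$. For $0<z\le1$, the ratio $\sin(Az)/\sin A$ is nondecreasing in $A\in(0,\pi/2]$, because $x\cot x$ decreases. Hence $\sin(Az)\le\mu\sin(\pi z/2)$. With $\chi=2A\xi/\pi$, this gives $r_o\sin\chi\le r_*\sin\xi$. The integral in (11) is therefore at most

$$\frac{2A}{\pi r}K(k_*)=\frac A{r_*}\le\frac W{a_o}.$$

If $V=W$ and $r_o=\pi a_o/(2W)$, then $r_*=r_o$. With $k=r_*/r$, condition (11) becomes $kK(k)\le\pi/2$, which is equivalent to $k\le k_*$. ∎

**Remark 3.** Lemma 5 needs invariance for only one radius. So for $a\ge a_o/\mu$, a speed rule tailored to a known radius, with any dependence on the relative position, also improves on $r_{\rm sep}$ by at most the factor $1/k_*$.

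## VI. Numerical Example

We evaluate the formulas with the limits $W=0.5$ m/s, $a_o=0.1$ m/s² and $a=0.25$ m/s² from the first simulation in [1], taking $r_o=0$. That simulation uses $V=0.7$ m/s, and we also list smaller top speeds. In (1), we use the most favorable margin $\kappa=V-W$.

| Top speed $V$ (m/s) | 0.70 | 0.55 | 0.51 | 0.50 |
|---|---|---|---|---|
| Turning rate asked for by (1) (rad/s) | 1.75 | 7 | 35 | ∞ |
| Least turning rate for a floor, (10) (rad/s) | 0.204 | 0.436 | 0.995 | ∞ |
| Least turning rate for any rule, (11) (rad/s) | 0.159 | 0.228 | 0.274 | 0.314 |
| Lowest speed $v_c$ of the optimal rule (m/s) | 0.628 | 0.438 | 0.364 | 0.318 |

At $V=0.7$ m/s, the exact requirement is about one eleventh of (1), and the vehicle never slows by more than 11% of its top speed. The turning rate of $0.5$ rad/s used in [1] does not satisfy (1). Under the rule (6), it is sufficient even without a speed advantage. Since $r_o=0$, Theorem 2 shows that no tight controlled invariant set exists below the rates given by (11).

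## VII. Conclusions and Future Work

For one circular obstacle whose top speed is at most the vehicle's, condition (4) gives the exact input limits under which a heading-independent speed condition can support a VO steering barrier for every radius. The divergence of earlier bounds at equal top speeds comes from allowing full speed at all times. When $a\ge a_o$, a speed ceiling removes it. When $a\ge a_o/\mu$, separating speed from steering costs at most the factor $1/k_*\approx1.26$ relative to any tight invariant set.

The lower bounds concern staying outside the VO, which is stronger than avoiding collision. We have not determined the distance needed to enter the invariant set, the exact limits for coupled control when $a<a_o/\mu$, or the limits for several obstacles.

## References

[1] A. Haraldsen, M. S. Wiig, A. D. Ames, and K. Y. Pettersen, "Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles," *Proc. American Control Conference*, 2024, pp. 3152–3159. Statements are cited from arXiv:2310.00713.

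[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[3] A. Chakravarthy and D. Ghose, "Obstacle avoidance in a dynamic environment: A collision cone approach," *IEEE Trans. Systems, Man, and Cybernetics, Part A*, vol. 28, no. 5, 1998.

[4] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, vol. 17, no. 7, pp. 760–772, 1998.

[5] P. Thontepu et al., "Collision cone control barrier functions for kinematic obstacle avoidance in UGVs," *Proc. Indian Control Conference*, 2023, pp. 293–298.

[6] J. Huang, J. Zeng, X. Chi, K. Sreenath, Z. Liu, and H. Su, "Dynamic collision avoidance using velocity obstacle-based control barrier functions," *IEEE Trans. Control Systems Technology*, vol. 33, no. 5, pp. 1601–1615, 2025.

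[7] H. K. Park, T. Kim, and D. Panagou, "Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions," *Proc. IEEE Int. Conf. Robotics and Automation*, 2026. arXiv:2510.01402.

[8] A. Kashiri and Y. Yazıcıoğlu, "SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance," arXiv:2610.08332, 2026.

[9] C. K. Sah, B. Banday, and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126, 2026.

[10] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "Vehicle safety of the velocity obstacle algorithm," *Proc. IEEE Conf. Decision and Control*, 2020.

[11] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "A theoretical analysis of the velocity obstacle method for nonholonomic vehicles and underactuated surface vessels," *IEEE Trans. Control Systems Technology*, 2024, doi:10.1109/TCST.2024.3375023.

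[12] E. Lalish, K. A. Morgansen, and T. Tsukamaki, "Decentralized reactive collision avoidance for multiple unicycle-type vehicles," *Proc. American Control Conference*, 2008.

[13] E. Cockayne, "Plane pursuit with curvature constraints," *SIAM J. Applied Mathematics*, vol. 15, no. 6, pp. 1511–1516, 1967.
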